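# Coefficient-Free Minimum-Weight Encodings for Straggler-Resilient Matrix-Vector Multiplication with Many Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparsity-preserving schemes for distributed matrix computations give each worker a linear combination of a few submatrices, with random or algebraically chosen coefficients. In this study, we ask whether the coefficients are needed at all. We show that there is an absolute constant $C$ such that, for $s\ge2$ stragglers and $k\ge s^C$ submatrices, each of $k+s$ workers can receive the plain sum of exactly $s+1$ submatrices, and any $k$ results determine the matrix-vector product. Equivalently, there is a $k\times(k+s)$ zero-one matrix with $s+1$ ones per column and no vanishing maximal minor. This weight is the smallest possible even with arbitrary coefficients, and a randomized polynomial-time algorithm finds such an assignment with high probability. Conversely, for $k\ge5$, plain sums require $k\ge s$. Over suitable finite fields, one more worker and a common mask give privacy against non-colluding workers. The constant $C$ is large, and the guarantees concern exact recovery rather than conditioning.

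## I. Introduction

Large matrix computations in learning and optimization are routinely divided among many worker nodes. The completion time is then governed by slow or failed nodes, known as stragglers.

Coding removes the need to wait for them [3], [4]. In the introductory example of [3], a matrix $\mathbf A=[\mathbf A_0\,|\,\mathbf A_1]$ is stored on three nodes as $\mathbf A_0$, $\mathbf A_1$ and $\mathbf A_0+\mathbf A_1$, and any two nodes yield $\mathbf A^T\mathbf x$. This example uses only addition. Its standard generalizations to $k$ submatrices, $s$ stragglers and $n=k+s$ nodes use dense combinations with many different coefficients.

Dense combinations destroy the sparsity of $\mathbf A$. Das, Ramamoorthy, Love and Brinton [1], [2] therefore minimized the *weight*, the number of submatrices combined at a node. They showed that the optimum is $\lceil k(s+1)/n\rceil$, which equals $s+1$ for $k>s^2$. Their scheme draws its coefficients from a continuous distribution. It cannot work without them, since two of its nodes receive the same set of submatrices. We ask whether a different assignment of the same weight works with *every coefficient equal to one*. Encoding would then need no multiplications, and a matrix with small integer entries, such as an adjacency matrix, would be encoded into matrices with small integer entries.

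Earlier approaches meet parts of this requirement.

- Sparsest balanced generator matrices of maximum distance separable (MDS) codes [5] have minimum weight. The Reed–Solomon construction of Song and Cai [6] yields them with integer coefficients of size $O(n)$.
- Integer MDS matrices with small entries are studied in [7]–[9]. Entries in $\{0,\pm1\}$ suffice for large $k$ and $n\le1.2938k$ [7], but those matrices have weight about $k/2$.
- Array codes [10] and circulant permutation embeddings [11] use zero-one coefficients, but they subdivide the submatrices and give each node several coded pieces.

Two natural shortcuts also fail. We cannot lift a code from $\mathbb F_2$, because binary MDS codes with $k,s\ge2$ do not exist. Nor do results on random regular graphs suffice. For fixed $s\ge 2$, a random $(s+1)$-regular zero-one matrix is invertible with high probability [12], [13]. However, it has two equal rows with probability of order $n^{1-s}$, which is too large for a union bound over $\binom ns$ events. To our knowledge, zero-one MDS matrices of minimum weight and unbounded length were not known for any fixed $s\ge2$.

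In this work, we first formulate the problem (Sec. II) and give a necessary condition for plain sums (Sec. III). Next, we construct minimum-weight plain-sum schemes for all $s\ge2$ and $k\ge s^C$ (Sec. IV-A), together with a private version (Sec. IV-B). Finally, we compare them with existing approaches (Sec. V).

The proof builds on several known ideas: random lifts of graphs [14], Margulis's graphs of large girth [15], expansion from Kazhdan's property (T) [16], [17], and counting kernel vectors modulo a prime [12], [13].

## II. Problem Formulation

A central node partitions $\mathbf A$ into equal block-columns $\mathbf A_0,\dots,\mathbf A_{k-1}$. There are $n=k+s$ worker nodes. Given a $k\times n$ encoding matrix $G$, node $W_i$ receives $\tilde{\mathbf A}_i=\sum_jG_{ji}\mathbf A_j$ and $\mathbf x$, and returns $\tilde{\mathbf A}_i^T\mathbf x$.

The scheme tolerates any $s$ stragglers exactly when all $k\times k$ minors of $G$ are nonzero. We then call $G$ *MDS*. Equivalently, $\operatorname{wt}(mG)\ge s+1$ for every row vector $m\ne0$, where $\operatorname{wt}$ counts nonzero entries. An integer matrix that is MDS modulo a prime is also MDS over $\mathbb R$.

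**Definition 1.** The *weight* of a scheme is the largest number of nonzero entries in a column of $G$. The scheme is a *plain-sum scheme* if all entries of $G$ are $0$ or $1$.

Every row of an MDS matrix has at least $s+1$ nonzero entries. As in [1, Prop. 1], the weight is therefore at least
$$\hat\omega=\lceil k(s+1)/n\rceil .$$
Our goal is an MDS plain-sum scheme of weight $\hat\omega$. Throughout, $e_i$ is a unit row vector, logarithms are to base two, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## III. Limits of Coding by Plain Sums

Plotkin's averaging argument [18] shows that $k$ must grow with $s$.

**Proposition 1.** If $k\ge5$, an MDS plain-sum scheme of any weight has $s\le k$.

*Proof.* Any two rows of $G$ differ in at least $s+1$ columns, and a column distinguishes at most $k^2/4$ pairs of rows. Thus $\binom k2(s+1)\le(k+s)k^2/4$. This gives $s\le k+2/(k-2)<k+1$. ∎

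The case $s=1$, $k\ge5$ is elementary. Let $G$ be the vertex-edge incidence matrix of two triangles joined by a path with $k-5$ edges. After any edge is deleted, every component has exactly one cycle, and that cycle is odd. The corresponding minor is therefore $\pm2$ or $\pm4$.

The next example has two stragglers.

**Example 1.** Let $n=10$, $k=8$ and $s=2$, so that $\hat\omega=3$.

| Node | Receives | $h_i$ | Node | Receives | $h_i$ |
|---|---|---|---|---|---|
| $W_0$ | $\mathbf A_0+\mathbf A_1$ | $(6,0)$ | $W_5$ | $\mathbf A_2+\mathbf A_5$ | $(7,-1)$ |
| $W_1$ | $\mathbf A_0+\mathbf A_2$ | $(0,6)$ | $W_6$ | $\mathbf A_3+\mathbf A_4+\mathbf A_6$ | $(5,1)$ |
| $W_2$ | $\mathbf A_0+\mathbf A_3+\mathbf A_7$ | $(-6,-6)$ | $W_7$ | $\mathbf A_4+\mathbf A_5+\mathbf A_7$ | $(2,4)$ |
| $W_3$ | $\mathbf A_1+\mathbf A_2+\mathbf A_4$ | $(-7,-5)$ | $W_8$ | $\mathbf A_5+\mathbf A_6$ | $(-9,-3)$ |
| $W_4$ | $\mathbf A_1+\mathbf A_3$ | $(1,5)$ | $W_9$ | $\mathbf A_6+\mathbf A_7$ | $(4,2)$ |

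The first seven rows of $G$ have their last ones in different columns. The vector $(0,0,0,1,-1,-1,1,-2,3,-4)$ is orthogonal to them but not to the eighth, so $G$ has rank eight. The vectors $h_i$ sum to zero over the nodes holding any given $\mathbf A_j$, so they are the columns of a parity-check matrix. No two of them are parallel, hence $G$ is MDS.

## IV. Proposed Approach

From now on, $s\ge2$ and $k\ge s^C$, where $C$ is a sufficiently large absolute constant. We build the encoding matrix by repeatedly splicing in square random matrices, called *gadgets*.

**Parameters.** Let $q$ be a prime with $3s<q<12s$, and put $K=(s+2)^2\log n$. Let $r$ be the least positive integer with
$$s^{r-1}\ge(4r+1)K,\tag{1}$$
and let $L$ be the least power of $q$ exceeding $(2qs)^{8r}$. In $\mathrm{SL}_2(\mathbb Z/L\mathbb Z)$, define
$$\alpha=\begin{pmatrix}1&q\\0&1\end{pmatrix},\qquad \beta=\begin{pmatrix}1&0\\q&1\end{pmatrix},\qquad \beta_{t,j}=\alpha^{st+j}\beta\alpha^{-(st+j)}$$
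for $t\in\mathbb Z$ and $1\le j\le s-1$. Note that $\beta_{t+L,j}=\beta_{t,j}$.

Let $\Gamma$ be the group generated by the $\beta_{t,j}$. Its elements are congruent to $I$ modulo $q$, so $|\Gamma|$ is a power of $q$. Since $\beta$ has order $L/q$, we have $L/q\le|\Gamma|\le L^3$. Put
$$D=2(q-1)|\Gamma|,\qquad w=\lceil C_0D^{20}s\log n\rceil,$$
where $C_0\ge1$ is the absolute constant chosen in Appendix B. Then $D\ge L$ and $D\ge s|\Gamma|$. Let $N$ be the least power of $q$ with $N\ge(2s+1)(w+1)$. In particular, $L$ divides $N$.

**Base graph.** The bipartite graph $\mathcal B$ has a row vertex and a column vertex for every $(t,g)\in\mathbb Z_N\times\Gamma$. We call $t$ the *layer*. Row $(t,g)$ has two *horizontal* edges, to the columns $(t\pm1,g)$. For each $j=1,\dots,s-1$, it also has a *vertical* edge with label $j$, to the column $(t,g\beta_{t,j})$. Thus $\mathcal B$ is $(s+1)$-regular. Let $B$ be its biadjacency matrix. The following claim is proved in Appendix A.

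**Claim 1.**

(i) $\mathcal B$ has no parallel edges and no cycle of length at most $4r$.

(ii) $\det B\ne0$.

(iii) Layer $0$ contains $s$ vertical edges whose column vertices are pairwise more than $4r$ apart.

(iv) The number $\nu=qN|\Gamma|$ is a power of $q$, and $\nu\le(s\log n)^{O(1)}$.

**Gadget.** Replace each zero of $B$ by a $q\times q$ zero block, and each one by an independent uniformly random $q\times q$ permutation matrix. On the $s$ edges from Claim 1(iii), use the identity matrix instead.

The result is a $\nu\times\nu$ zero-one matrix $M$ with all row and column sums equal to $s+1$. The $q$ indices that replace a vertex form its *fiber*. The first diagonal positions $(\rho_1,u_1),\dots,(\rho_s,u_s)$ of the $s$ fixed identity blocks are the *ports*. The ports are not random.

**Splice.** Let $G$ be a nonnegative integer matrix, and let $b_1,\dots,b_s$ be distinct columns in which row $0$ is positive. Splicing $M$ into $G$ at these columns produces
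$$G'=\begin{pmatrix}G&0\\0&M\end{pmatrix}-\sum_{j=1}^s(e_0-e_{\rho_j})^T(e_{b_j}-e_{u_j}).\tag{2}$$
For each $j$, this moves a unit from each of $(0,b_j)$ and $(\rho_j,u_j)$ to the empty positions $(0,u_j)$ and $(\rho_j,b_j)$. All row and column sums are preserved.

> **Algorithm 1: Plain-sum encoding for distributed matrix-vector multiplication**
>
> **Input:** $\mathbf A$, $\mathbf x$, and integers $s\ge2$, $k\ge s^C$.
>
> 1. Choose primes $q_1\in(3s,6s)$ and $q_2\in(6s,12s)$. Let $\nu_1,\nu_2$ be the corresponding gadget sizes.
> 2. Write $k-1=h_1\nu_1+h_2\nu_2$ with integers $h_1\ge s+1$ and $h_2\ge0$.
> 3. Independently draw $h_1$ gadgets of the first size and $h_2$ of the second. Call them $M_0,M_1,\dots$.
> 4. Start with the $1\times(s+1)$ matrix $G=(s+1,\dots,s+1)$.
> 5. For $h=0,\dots,s$, splice in $M_h$ at the columns $\{0,\dots,s\}\setminus\{h\}$.
> 6. Splice in each remaining gadget at the first $s$ columns where row $0$ is positive.
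> 7. Send $\mathbf x$ and $\sum_{j:\,G_{ji}=1}\mathbf A_j$ to node $W_i$.
>
> **Output:** $\mathbf A^T\mathbf x$, decoded from any $k$ returned results.

Step 1 is possible by Bertrand's postulate. The sizes $\nu_1,\nu_2$ are coprime, so Step 2 is possible if $k-1\ge(s+1)\nu_1+\nu_1\nu_2$. By Claim 1(iv), this holds for all $k\ge s^C$ once $C$ is large enough.

### A. Straggler Resilience Guarantee

For the analysis, fix a prime
$$n^{s+3}\le p\le2n^{s+3}$$
that divides neither of the two base determinants. Such a prime exists. Each determinant is nonzero and at most $n^n$ in absolute value, so it has at most $n$ prime factors in this interval. By Chebyshev's estimates, the interval contains more than $2n$ primes, since $n\ge2^C$ is large. We now work over $\mathbb F_p$.

Given $c\in\mathbb F_p^\nu$, *mark* the column vertices of $\mathcal B$ on whose fibers $c$ is nonzero. Call $c$ *spread* if $\operatorname{wt}(c)\le2s$ and every ball of radius $2r$ in $\mathcal B$ contains at most $s$ marked vertices. The zero vector is spread.

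The next lemma says that, for such vectors, no outcome at the ports is much more likely than it would be under the uniform distribution.

**Lemma 1.** For every fixed spread vector $c$ and every $y\in\mathbb F_p^s$,
$$\Pr\big[\exists\,m\ne0:\ mM=c\ \text{ and }\ m_{\rho_j}=y_j\text{ for all }j\big]\le3p^{-s}.$$

*Proof.* Let $V\subset\mathbb F_p^q$ be the space of vectors with coordinate sum zero. Since $p>q$, the space $\mathbb F_p^q$ is the direct sum of $V$ and the constant vectors. Permutations preserve both summands. Decompose $m$ and $c$ in this way on every fiber. Write $m^\circ,c^\circ$ for the vectors of fiber averages and $\bar m,\bar c$ for the components in $V$. Then $mM=c$ becomes
$$m^\circ B=c^\circ,\qquad \bar mM=\bar c .$$
The first equation determines $m^\circ$, independently of the random permutations.

If $\bar m=0$, then $c$ is constant on fibers. As $\operatorname{wt}(c)<q$, this forces $c=0$ and hence $m=0$. So every nonzero solution has $\bar m\ne0$.

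At column vertex $(t,g)$, the second equation reads
$$\bar m_{t+1,g}P^+_{t,g}+\bar m_{t-1,g}P^-_{t,g}+\sum_{j=1}^{s-1}\bar m_{t,\,g\beta_{t,j}^{-1}}P^j_{t,g}=\bar c_{t,g},\tag{3}$$
where the $P$'s are the permutations on the edges at that vertex. Define the *state*
$$X_t=(\bar m_{t-1},\bar m_t)\in V^{2|\Gamma|}\cong\mathbb F_p^D,$$
where $\bar m_t$ collects the fibers of layer $t$. Equation (3) says that $X_{t+1}=F_t(X_t)$ for an affine bijection $F_t$. The maps $F_0,\dots,F_{N-1}$ are independent. Indices are read modulo $N$.

At most $2s$ layers contain a marked vertex. By the choice of $N$, there is a window $\{t_0,\dots,t_0+w-1\}\subseteq\{1,\dots,N-1\}$ with no marked vertex. Fix one. On this window the maps $F_t$ are linear, and they satisfy the following claim, proved in Appendix B.

**Claim 2.** For all states $X\ne0$ and $X'$,
$$\Pr[F_{t_0+w-1}\cdots F_{t_0}(X)=X']\le2p^{-D}.$$

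*Solutions with $X_{t_0}\ne0$.* Since $m^\circ$ is fixed, the conditions $m_{\rho_j}=y_j$ prescribe one coordinate in each of $s$ different fibers of $\bar m_0$. They confine $X_0$ to a fixed set of $p^{D-s}$ states.

Take a state $X$ in this set, and condition on all maps outside the window. For a solution of this kind with $X_0=X$, the state $F_{t_0-1}\cdots F_0(X)$ must be nonzero, and the window must send it to $(F_{N-1}\cdots F_{t_0+w})^{-1}(X)$. By Claim 2 and a union bound over $X$, such a solution exists with probability at most $2p^{-s}$.

*Solutions with $X_{t_0}=0$.* Call a row vertex *active* if $\bar m$ is nonzero on its fiber. We first show that some layer has at least $K$ active vertices.

By (3), an unmarked column vertex cannot have exactly one active neighbor. Start from an active vertex. By Claim 1(i), the paths of length at most $2r$ from it form a tree with $s+1$ disjoint branches. Since $c$ is spread, some branch contains no marked vertex. That branch has an active vertex at depth two. Each of its active vertices at depth less than $2r$ has $s$ children, and each of these has an active child. Hence there are at least $s^{r-1}$ active vertices at depth $2r$. They lie in at most $4r+1$ layers, so (1) gives a layer with at least $K$ of them.

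For $t_0\le t\le t_0+N$, define
$$Y_t=F_{t-1}\cdots F_{t_0}(0),\qquad Y'_t=(F_{t_0+N-1}\cdots F_t)^{-1}(0).$$
A solution with $X_{t_0}=0$ has $X_t=Y_t=Y'_t$ for all these $t$. For some $t>t_0$, therefore, $Y_t=Y'_t$ and the second half of $Y'_t$ has at least $K$ nonzero fibers.

Fix $t$, and condition on all permutations except the $P^+_{t-1,g}$, $g\in\Gamma$. This fixes $Y_{t-1}$ and $Y'_t$. By (3), the fibers in the second half of $Y_t$ are fixed vectors whose coordinates are permuted independently and uniformly. A nonzero vector in $V$ is nonconstant, so it has at least $q$ distinct rearrangements. The probability of matching $K$ prescribed nonzero fibers is thus at most $q^{-K}$.

Summing over $t$, a solution of the second kind exists with probability at most
$$Nq^{-K}\le n^{1-(s+2)^2}\le p^{-s}.$$
Adding the two bounds proves the lemma. ∎

**Lemma 2.** Let $G$ be a nonnegative integer $k'\times(k'+s)$ matrix that is MDS modulo $p$, with $k'+s+\nu\le n$. Splice a random gadget into $G$ at fixed columns $b_1,\dots,b_s$. Then $G'$ is MDS modulo $p$ with probability at least $1-6n^s/p$.

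*Proof.* If $G'$ is not MDS, there is $(m',m)\ne0$ such that $(c',c'')=(m',m)G'$ has weight at most $s$. Put $z_j=m_{\rho_j}-m'_0$. By (2),
$$c'=m'G+\sum_jz_je_{b_j},\qquad mM=c''+\sum_jz_je_{u_j}.\tag{4}$$

Here $m\ne0$. Otherwise we would have $m'\ne0$ and $\operatorname{wt}(z)=\operatorname{wt}(c'')$. This gives $\operatorname{wt}(m'G)\le\operatorname{wt}(c')+\operatorname{wt}(c'')\le s$, contradicting the assumption on $G$.

Up to scaling, there are at most $2n^sp^{s-1}$ candidates for $(c',c'')$, including zero. Fix one. The columns of $G$ other than the $b_j$ form an invertible matrix, so the first equation in (4) determines $m'$ and $z$. It therefore also determines
$$c=c''+\sum_jz_je_{u_j}\qquad\text{and}\qquad y_j=z_j+m'_0 .$$

The vector $c$ is spread. If $c'=0$, then $z=0$ and $\operatorname{wt}(c)\le s$. If $c'\ne0$, then $\operatorname{wt}(c'')\le s-1$, and a ball of radius $2r$ contains the column vertex of at most one port.

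By Lemma 1, each candidate occurs with probability at most $3p^{-s}$. A union bound finishes the proof. ∎

We can now state the main result.

**Theorem 1.** There is an absolute constant $C$ such that the following holds for all $s\ge2$, $k\ge s^C$ and $n=k+s$. Algorithm 1 constructs, in time polynomial in $n$, a $k\times n$ zero-one matrix with exactly $s+1=\hat\omega$ ones in every column. With probability at least $1-1/n$, this matrix is MDS modulo a prime $p\le2n^{s+3}$, and hence over $\mathbb R$. The resulting plain-sum scheme then tolerates any $s$ stragglers.

*Proof.* The final matrix has $1+h_1\nu_1+h_2\nu_2=k$ rows and $k+s$ columns. All column sums equal $s+1$, because splicing preserves them. Step 5 lowers each initial entry exactly $s$ times, and no splice creates an entry above one. The final matrix is therefore zero-one. Every group, graph and gadget involved has size polynomial in $n$, which gives the running time.

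The initial matrix is MDS modulo $p$. Apply Lemma 2 to each of the at most $k$ splices, conditioning on the earlier ones. The total failure probability is at most $6kn^s/p\le6/n^2\le1/n$. ∎

By Hadamard's inequality, the maximal minors are at most $(s+1)^{k/2}$ in absolute value. The same matrix is thus MDS over every field whose characteristic exceeds this number.

**Remark 1.** Theorem 1 gives every node the same number of submatrices, as required in [1]. In the same range, one can instead obtain a zero-one matrix that is *sparsest and balanced* in the sense of [5].

Start from a gadget with the rows $\rho_1,\dots,\rho_s$ deleted. Lemma 1 with $y=0$ and the union bound from Lemma 2 show that it is MDS modulo $p$ with probability at least $1-6n^s/p$. The deleted rows have disjoint supports. Write $n=h_1\nu_1+h_2\nu_2$ with $h_1\ge1$, and splice in the remaining gadgets as in Step 6. Every row then has $s+1$ ones, and every column has $s$ or $s+1$.

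#### 1) Computational Complexity

Encoding takes $s$ additions of submatrices per node and no multiplications. The weight equals that of [1], so the same bound on the number of nonzero entries per worker applies. If $\mathbf A$ is a zero-one matrix, all encoded entries lie in $\{0,\dots,s+1\}$, however large $n$ is. Decoding still requires solving a linear system.

#### 2) Numerical Stability and Code Determination Time

Algorithm 1 evaluates no minors and does not use the prime $p$. Its guarantee applies to exact arithmetic over the integers or a suitable field. We prove no useful bound on the condition numbers of the decoding matrices.

### B. Private Matrix-Vector Multiplication

The private algorithm of [1] adds a random multiple of a mask $\mathbf S$ to each encoded submatrix. Because our column sums are all equal, these multipliers can be removed too.

**Corollary 1.** Let $s\ge2$, $k\ge s^C$ and $n=k+s+1$. There is an assignment in which every node receives $\mathbf S$ plus the plain sum of $s$ or $s+1$ submatrices, with the following properties.

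(i) For every mask $\mathbf S$, any $k+1$ results determine $\mathbf A^T\mathbf x$. This holds over $\mathbb R$, over $\mathbb F_p$ for some prime $p\le2n^{s+3}$, and in every characteristic above $(s+1)^{(k+1)/2}$.

(ii) Over any of these fields that is finite, if $\mathbf S$ is uniform and independent of $\mathbf A$, then the matrix held by each single node is independent of $\mathbf A$.

(iii) No linear assignment with the same partition and resilience uses at most $s$ submatrices of $\mathbf A$ at every node.

*Proof.* Take an MDS matrix from Theorem 1 with $k+1$ rows. Its rows sum to $s+1$ times the all-ones vector, and $s+1\ne0$ in the fields listed. Replacing row $0$ by the all-ones vector is therefore an invertible row operation, which preserves the MDS property. Assign that row to $\mathbf S$ and the others to the submatrices of $\mathbf A$. This proves (i).

Given $\mathbf A$, each node's matrix is a translate of $\mathbf S$, which proves (ii). Each submatrix must occur at $s+1$ nodes, and $k(s+1)>ns$ because $k>s(s+1)$. This proves (iii). ∎

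As in [1], a uniform mask is dense. Part (i) also allows sparse masks, but part (ii) does not apply to them.

## V. Comparison with Existing Approaches

Table I lists proved guarantees for schemes with recovery threshold $k$ and one encoded submatrix per node. We report no experiments.

**Table I.** Weight and coefficients of straggler-optimal encodings.

| Method | Weight | Nonzero coefficients | Range |
|---|---|---|---|
| Das et al. [1], [2] | $\hat\omega$ | random reals | $k\ge s$ |
| Song–Cai [6], lifted to $\mathbb Z$ | $\hat\omega$ | integers below $4n$ | all $k,s$ |
| Fukshansky et al. [7] | about $k/2$ | $\pm1$ | $n\le1.2938k$, $k$ large |
| **Theorem 1** | $\hat\omega$ | $1$ | $s\ge2$, $k\ge s^C$ |

The second line uses the main theorem of [6], which gives a sparsest balanced MDS generator matrix over every finite field of size at least $n+\lceil k(k-1)/n\rceil$. We apply it to a prime between $2n$ and $4n$.

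Using that construction for $k<s^C$ and Theorem 1 otherwise, we see that $O(\log s)$-bit integer coefficients achieve the minimum weight for every $k$ and every $s\ge2$.

## VI. Conclusion

In this study, we showed that minimum-weight straggler-optimal matrix-vector multiplication needs no encoding coefficients once $k\ge s^C$. The choice of which submatrices to add is enough, also in the presence of a common mask.

The threshold on $k$ beyond which plain sums of minimum weight always exist grows at least linearly and at most polynomially in $s$. Our proof gives a very large exponent, and determining the true order is a natural next problem. Other directions are a deterministic polynomial-time construction and plain-sum schemes with polynomial condition number.

## Appendix

### A. Proof of Claim 1

(i) Suppose there is a cycle of length at most $4r$, counting parallel edges as a cycle of length two. Since $N>4r$, its layers can be lifted consistently to integers. Every vertex has exactly one horizontal edge to each adjacent layer, so a path of horizontal edges moves monotonically through the layers. The cycle therefore contains vertical edges.

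Let these have layers and labels $(t_1,j_1),\dots,(t_h,j_h)$ in cyclic order, and put $\lambda_i=st_i+j_i$. If $t_i=t_{i+1}$, no horizontal edge separates the two edges. They are then distinct edges at a common vertex, so $j_i\ne j_{i+1}$. Hence $\lambda_i\ne\lambda_{i+1}$ for all $i$, cyclically.

Following the $\Gamma$-coordinate around the cycle gives $\prod_i\beta_{t_i,j_i}^{\pm1}=I$. After conjugation, this says that the integer matrix
$$\Theta=\prod_{i=1}^h\beta^{\pm1}\alpha^{\lambda_{i+1}-\lambda_i}$$
is congruent to $I$ modulo $L$. By the classical ping-pong argument, $\alpha$ and $\beta$ freely generate a free subgroup of $\mathrm{SL}_2(\mathbb Z)$. So $\Theta\ne I$.

Let $h_i$ be the number of horizontal edges between vertical edges $i$ and $i+1$. Then $|\lambda_{i+1}-\lambda_i|\le s(h_i+1)$. In the maximum absolute row sum norm, the $i$-th factor of $\Theta$ has norm at most $(1+qs)^{h_i+2}$. Every entry of $\Theta-I$ therefore has absolute value at most $(1+qs)^{8r}+1<L$. This is a contradiction.

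(ii) The matrix $B$ is a sum of $s+1$ permutation matrices. Each permutation has the form $(t,g)\mapsto(t+a,g\gamma_t)$ with $a\in\mathbb Z_N$ and $\gamma_t\in\Gamma$. All maps of this form constitute a group of order $N|\Gamma|^N$, a power of $q$. By Sylow's theorem, their matrices are simultaneously conjugate over $\mathbb F_q$ to upper triangular matrices with unit diagonal. Thus
$$\det B\equiv(s+1)^{N|\Gamma|}\not\equiv0\pmod q.$$

(iii) A ball of radius $4r$ has at most $(s+1)^{4r+1}$ vertices. Layer $0$ has
$$|\Gamma|\ge L/q>(2s)^{8r}\ge s(s+1)^{4r+1}$$
column vertices. Choose $s$ of them greedily, and take the edge with label $1$ at each.

(iv) All three factors of $\nu$ are powers of $q$. Minimality in (1) gives $s^{r-2}<(4r-3)K\le6s^{r/2}K$, so $s^r\le(6s^2K)^2$. Since $2qs\le s^7$, we have $L\le qs^{56r}$. Hence $L$, $|\Gamma|$, $D$, $w$, $N$ and $\nu$ are all at most $(s\log n)^{O(1)}$. ∎

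### B. Proof of Claim 2

We use Kazhdan's property (T) for $\mathrm{SL}_3(\mathbb Z)$ in the following standard form [17]. There is an absolute constant $C_T$ such that, in every unitary representation and for every vector $\psi$,
$$\sup_{g\in\mathrm{SL}_3(\mathbb Z)}\|g\psi-\psi\|\le C_T\max_{i\ne j}\|(I+e_i^Te_j)\psi-\psi\|.\tag{5}$$

**Registers.** Store $(-1)^{\lfloor t/2\rfloor}\bar m_{t,g}$ in a register indexed by $(t\bmod2,\,g)\in\mathbb Z_2\times\Gamma$. Write $x_a\in V$ for the content of register $a$.

In these coordinates, $F_t$ is a *round* that overwrites the registers of parity $t+1$. Its *arcs* are $(t\bmod 2,\,g)\to((t+1)\bmod 2,\,g\beta_{t,j})$. By (3), the update is
$$x_a\leftarrow x_aQ_a+\sigma\sum_{b\to a}x_bQ_{ba}=\Big(x_a+\sigma\sum_{b\to a}x_bQ'_{ba}\Big)Q_a,\tag{6}$$
where $\sigma=\pm1$ depends only on $t$. In either expression, the permutation matrices are independent and uniform.

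**Elementary maps.** For distinct registers $a,b$ and $Z\in\operatorname{End}(V)$, let $E_{ba}(Z)$ be the map that adds $x_bZ$ to $x_a$. For distinct $a,b,c$, applying
$$E_{ab}(Z),\quad E_{bc}(Z'),\quad E_{ab}(-Z),\quad E_{bc}(-Z')\tag{7}$$
in this order gives $E_{ac}(ZZ')$.

Call a vector $e_i-e_j\in V$ with $i\ne j$ a *root*, and let $\mathcal Z=\{\phi^Tv:\phi,v\text{ roots}\}$. The roots span $V$, and no nonzero vector of $V$ is orthogonal to all of them. So $\mathcal Z$ spans $\operatorname{End}(V)$. Also $\mathcal Z=-\mathcal Z$, and each member of $\mathcal Z$ is a product of two members:
$$\phi^Tv=\big(\phi^T(e_1-e_2)\big)\big((e_1-e_3)^Tv\big).$$

Repeatedly halving a path and using (7) now gives the following fact.

(P) Given a simple directed path of length $\ell$ from $a$ to $b$ and $Z\in\mathcal Z$, the map $E_{ab}(Z)$ is a product of at most $4\ell^2$ maps $E_{cd}(Z')$, where $c\to d$ is an arc of the path and $Z'\in\mathcal Z$. The same holds with $\operatorname{End}(V)$ in place of $\mathcal Z$.

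**Averaging operators.** The group $\mathrm{GL}_D(\mathbb F_p)$ acts unitarily on complex functions on the nonzero states, by $(F\psi)(X)=\psi(F^{-1}X)$. Let $\mathcal H$ be the subspace of functions with sum zero.

Take any $2L+1$ consecutive rounds in the window and renumber them $0,\dots,2L$. Let $T_i=\mathbb E[F_i]$ as an operator on $\mathcal H$. For a unit vector $\psi_0\in\mathcal H$, put
$$\psi_{i+1}=T_i\psi_i,\qquad \varepsilon=\sqrt{1-\|\psi_{2L+1}\|^2}.$$
We will show that $\varepsilon=\Omega(D^{-9})$. Each $T_i$ is a contraction, so
$$\mathbb E\|F_i\psi_i-\psi_{i+1}\|^2=\|\psi_i\|^2-\|\psi_{i+1}\|^2\le\varepsilon^2.\tag{8}$$
Write $d_i(E)=\|E\psi_i-\psi_i\|$, and note that $d_i(EE')\le d_i(E)+d_i(E')$.

*Step 1. If $b\to a$ is an arc of round $i$ and $Z\in\mathcal Z$, then $d_i(E_{ba}(Z))$ and $d_{i+1}(E_{ba}(Z))$ are at most $2q\varepsilon$.*

Consider the event that $Q_{ba}$ has ones in the two positions where $Z$ has $-1$. It has probability $1/(q(q-1))$. Replacing $Q_{ba}$ by the permutation matrix $Q_{ba}+Z$ maps it bijectively to another event of the same probability. This replaces $F_i$ by $EF_i$, where $E=E_{ba}(\sigma Z)$. We have
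$$d_{i+1}(E)\le\|F_i\psi_i-\psi_{i+1}\|+\|EF_i\psi_i-\psi_{i+1}\|.$$
By (8) and the Cauchy–Schwarz inequality, each term has conditional mean at most $q\varepsilon$.

Making the same change to $Q'_{ba}$ in the second form of (6) replaces $F_i$ by $F_iE$. Since
$$d_i(E)\le\|F_iE\psi_i-\psi_{i+1}\|+\|F_i\psi_i-\psi_{i+1}\|,$$
the other bound follows in the same way. The sign $\sigma$ is immaterial because $\mathcal Z=-\mathcal Z$.

*Step 2. If $1\le i\le2L$ and $b\to a$ is an arc of round $i-1$, then $d_i(E_{ba}(Z))=O(D^3\varepsilon)$ for every $Z\in\operatorname{End}(V)$.*

The arcs of round $i-1$ with the same label as $b\to a$, together with the arcs of round $i$ with label $1$, define a permutation of the registers. They therefore contain a simple directed path from $a$ back to $b$, of length less than $2|\Gamma|$. By Step 1 and (P),
$$d_i(E_{ab}(Z)),\ d_i(E_{ba}(Z))=O(q|\Gamma|^2\varepsilon)\qquad\text{for all }Z\in\mathcal Z.\tag{9}$$

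Fix roots $\phi$ and $v$. Choose roots $\phi_1=\phi$ and $v_1$ in register $b$, and roots $v_2=v,\phi_2,v_3,\phi_3$ in register $a$, such that $\langle v_j,\phi_l\rangle=\delta_{jl}$ as vectors of the state space. Each pair $(v_j,\phi_j)$ needs three coordinates, and $q\ge6$ allows the two triples in register $a$ to be disjoint.

Let $\mathrm{SL}_3(\mathbb Z)$ act on the span of $v_1,v_2,v_3$ by reduction modulo $p$, and trivially on the complementary subspace orthogonal to $\phi_1,\phi_2,\phi_3$. Its six elementary generators act as $X\mapsto X+\langle X,\phi_j\rangle v_l$ with $j\ne l$. Four of them are covered by (9). The other two are commutators of these four. By (5),
$$d_i\big(E_{ba}(\lambda\phi^Tv)\big)=O(q|\Gamma|^2\varepsilon)\qquad\text{for every }\lambda\in\mathbb F_p.$$
Every $Z\in\operatorname{End}(V)$ is a sum of at most $q^2$ such terms $\lambda\phi^Tv$. Since $q^3|\Gamma|^2\le D^3$, Step 2 follows.

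*Step 3. For every arc $b\to a$ of rounds $0,\dots,2L-1$ and every $Z\in\operatorname{End}(V)$, we have $d_0(E_{ba}(Z))=O(D^5\varepsilon)$.*

Let $1\le i\le2L$. By (8), some outcome $F$ of round $i-1$ satisfies $\|F\psi_{i-1}-\psi_i\|\le\varepsilon$. The second form of (6) gives $F=\Sigma U$. Here $U$ is a product of at most $s|\Gamma|\le D$ maps from Step 2, and $\Sigma$ permutes coordinates inside the updated registers.

Following the random round by the fixed map $\Sigma$ does not change its distribution, so $\Sigma\psi_i=\psi_i$. Hence
$$\|\psi_{i-1}-\psi_i\|\le\varepsilon+d_i(F)=O(D^4\varepsilon).$$
As $L\le D$, it follows that $\|\psi_i-\psi_0\|=O(D^5\varepsilon)$ for all $i\le2L$. Step 3 now follows from Step 2 and the inequality $d_0(E)\le d_i(E)+2\|\psi_i-\psi_0\|$.

*Step 4. We have $\varepsilon=\Omega(D^{-9})$.*

The period $L$ is odd. The arcs of $2L$ consecutive rounds therefore form the Cayley digraph of $\mathbb Z_2\times\Gamma$ with respect to all the elements $(1,\beta_{t,j})$. Since $|\Gamma|$ is odd, $(1,\beta_{t,j})^{|\Gamma|}=(1,I)$. These elements thus generate the whole group, and the digraph is strongly connected.

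By Step 3 and (P), $d_0(E_{ab}(Z))=O(D^7\varepsilon)$ for all $a\ne b$ and all $Z$. Fix a basis of $V$. Every elementary matrix in $\mathrm{SL}_D(\mathbb F_p)$ is one of these maps or a commutator of two of them. By Gaussian elimination, every $E\in\mathrm{SL}_D(\mathbb F_p)$ is a product of $O(D^2)$ elementary matrices. So $d_0(E)=O(D^9\varepsilon)$.

The group $\mathrm{SL}_D(\mathbb F_p)$ is transitive on the nonzero states, so the average of $E\psi_0$ over it is zero. Consequently $1=\|\psi_0\|=O(D^9\varepsilon)$, which proves Step 4.

**Completing the proof.** Any $2L+1\le3D$ consecutive rounds have an averaging operator of norm at most $1-\Omega(D^{-18})$ on $\mathcal H$. The operator of the whole window therefore has norm at most
$$\exp\big(-\Omega(wD^{-19})\big)\le\exp\big(-\Omega(C_0Ds\log n)\big).$$
Since $\log p\le3s\log n$, this is at most $p^{-D}/2$ for a sufficiently large absolute constant $C_0$.

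For $X'\ne0$, split the indicator functions of $X$ and $X'$ into their constant parts and their parts in $\mathcal H$. This gives
$$\Pr[F_{t_0+w-1}\cdots F_{t_0}(X)=X']\le\frac1{p^D-1}+\frac{p^{-D}}2\le2p^{-D}.$$
For $X'=0$ the probability is zero. ∎
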